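# Multiple imputation beyond asymptotic linearity: a sharp condition for normal inference with stable estimators

Claude

*Autonomous unpublished manuscript*

*Abstract:* The usual large-sample theory of multiple imputation starts from a full sample estimator that is asymptotically a sum of independent terms. Matching estimators with a fixed number of matches are not of this kind. We study estimators from independent and identically distributed data whose leading term is *stable*, meaning that it is symmetric and that its rescaled squared first differences are uniformly integrable. The imputation model is smooth and parametric with an asymptotically normal posterior, and it may be misspecified. In this setting, the completed-data estimators are jointly asymptotically normal, for every missing-data problem and every fixed number of imputations, if and only if a conditional Hessian of the leading term vanishes in operator norm. Under this condition, a consistent complete-data covariance estimator and auxiliary imputations yield a consistent bootstrap. The result covers regular asymptotically linear estimators and, under standard complete-data conditions, matching on imputed confounders. It corrects and extends the main theorem of Guan and Yang. We also exhibit a stable, exactly normal estimator for which no method can estimate the distribution after multiple imputation, except on a null set of parameters.

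*Key words and phrases:* Congeniality; Contiguity; Martingale central limit theorem; Matching; Model misspecification; Wild bootstrap.

## 1. Introduction

Multiple imputation (MI) lets an analyst apply a complete-data method to incomplete data. The missing entries are simulated $m$ times, the method is run on each completed data set, and the results are averaged (Rubin, 1987). Rubin's variance formula can be inconsistent when imputation and analysis are uncongenial (Meng, 1994; Nielsen, 2003; Yang and Kim, 2016; Xie and Meng, 2017). For estimators defined by smooth estimating equations, Wang and Robins (1998) and Robins and Wang (2000) found the correct variance, the latter under misspecified imputation models. Yu, D'Agostino McGowan and Williamson (2026) adapt that formula to further imputation methods. Another remedy is to bootstrap the incomplete data and impute within each resample (Schomaker and Heumann, 2018; Bartlett and Hughes, 2020).

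Causal inference with incomplete confounders shows the limits of both remedies. A matching estimator with a fixed number of matches has a nonlinear part of the same order as its linear part (Abadie and Imbens, 2006). The nonparametric bootstrap fails for it even when nothing is missing (Abadie and Imbens, 2008). Guan and Yang (2024) therefore proposed a martingale wild bootstrap. Their Theorem 1 asserts its consistency for fixed $m$, a correct imputation model, and any estimator that is an average of centered terms, which may depend on the whole sample. That statement needs correction. Their bootstrap omits a variance component (Section 3.2), and their class contains estimators for which no consistent method exists (Theorem 3). This leaves the question of which full sample estimators admit normal inference after MI.

We answer it for estimators with a stable leading term, under a smooth parametric imputation model whose posterior is asymptotically normal. The answer is a property of the complete-data estimator alone, which we call *flatness*. It says that, given half of the sample, the estimator has asymptotically no quadratic dependence on any sample mean of the other half.

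Theorem 1 shows that flatness implies joint asymptotic normality of the $m$ completed-data estimators. The imputation model need not be correct, and missingness need not be at random. The theorem also gives a consistent bootstrap whenever a complete-data covariance estimator is available. Theorem 2 is the converse: joint normality for all $m$ in a single problem, with units missing completely at random, forces flatness. A stable leading term is flat if, on the scale of the estimator, its second differences are $o(n^{-3/2})$ in mean. Theorem 3 shows that with $O(n^{-3/2})$ the distribution of the MI estimator can be impossible to estimate.

For asymptotically linear estimators, our variance is the one given by the theory of Wang and Robins (1998) and Robins and Wang (2000). Our contribution concerns nonlinear estimators. The use of a Hessian's operator norm to prove normality comes from the second-order Poincaré inequalities of Chatterjee (2009) and Nourdin, Peccati and Reinert (2009). The latter also obtain necessary and sufficient conditions within a fixed Wiener chaos. Related sufficient conditions for functions of independent variables appear in Hall (1984) and Chatterjee (2008). The version developed here needs only uniformly integrable squares, is inherited under imputation, and has a converse without any restriction on degree. For complete data, martingale limit theory for matching is due to Abadie and Imbens (2012) and Chen and Han (2024), and a weighted bootstrap to Otsu and Rai (2017).

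Section 2 defines stable estimators and introduces the application. Section 3 describes MI and the difficulties with the existing bootstrap. Section 4 states the main results, Section 5 gives two extensions, and Section 6 concludes. All proofs are in the supplementary material at the end.

## 2. Background

### 2.1 General setup

Let $\mathbf L=(L_1,\ldots,L_n)$ be independent and identically distributed (i.i.d.) with law $Q$. All sample spaces are standard Borel. Let $\hat\tau_n=\hat\tau_n(\mathbf L)$ estimate a scalar $\tau$. Regular asymptotically linear estimators satisfy

$$
n^{1/2}(\hat\tau_n-\tau)=n^{-1/2}\sum_{i=1}^n\psi(L_i)+o_P(1),\qquad E\psi=0,\quad E\psi^2<\infty. \tag{2.1}
$$

Guan and Yang (2024) also allow

$$
n^{1/2}(\hat\tau_n-\tau)=n^{-1/2}\sum_{i=1}^n\psi_i(\mathbf L)+o_P(1),\qquad E\psi_i=0,\quad E\psi_i^2<\infty. \tag{2.2}
$$

Every unbiased estimator with finite variance satisfies (2.2) with $\psi_i=\hat\tau_n-\tau$, so some further structure is needed. Let $E_i$ integrate out $L_i$, and put $D_iT=T-E_iT$.

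**Definition 1.** A sequence $T_n=T_n(\mathbf L)$ of symmetric, centered, square-integrable statistics is *stable* if $\{n(D_1T_n)^2:n\ge1\}$ is uniformly integrable.

**Assumption 1** (Full sample estimator). Under i.i.d. sampling from $Q$, we have $n^{1/2}(\hat\tau_n-\tau)=T_n+o_P(1)$ for a stable sequence $T_n$.

No moment or stability condition is placed on the remainder. The inequality of Efron and Stein (1981) gives $ET_n^2\le nE(D_1T_n)^2=O(1)$.

### 2.2 Motivating application: causal effects and matching

Let $L=(A,X,Y)$ consist of a binary treatment, confounders in $\mathbb R^p$ and an outcome. Put

$$
\mu_a(x)=E(Y\mid A=a,X=x),\qquad \epsilon=Y-\mu_A(X),\qquad \tau=E\{\mu_1(X)-\mu_0(X)\}.
$$

Under ignorability and overlap, $\tau$ is the average causal effect.

**Example 1** (Regression and weighting). Under their usual conditions, the outcome regression, inverse probability weighting and augmented weighting estimators satisfy (2.1). Their leading terms are stable because $n(D_1T_n)^2=\psi(L_1)^2$.

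**Example 2** (Matching). Fix $M\ge1$. Match each unit, with replacement, to its $M$ nearest units in the opposite treatment group by Euclidean distance in $X$. If that group has fewer than $M$ units, use all of them. Let $K_i$ count the uses of unit $i$, and set

$$
\psi_i(\mathbf L)=\mu_1(X_i)-\mu_0(X_i)-\tau+(2A_i-1)(1+K_i/M)\epsilon_i. \tag{2.3}
$$

The matching estimator equals $\tau+n^{-1}\sum_i\psi_i$ plus a matching bias. It satisfies (2.2) when that bias is negligible or has been removed. Abadie and Imbens (2006) give conditions for the former when $p=1$, and Abadie and Imbens (2011) give conditions for the latter in general dimension.

## 3. Multiple Imputation under a Working Model

### 3.1 General multiple imputation

The observed records $\mathbf Z=(Z_1,\ldots,Z_n)$ are i.i.d. with an arbitrary law $P$. A record contains the observed entries, the missingness pattern and any auxiliary variables. The imputer specifies a conditional law $q_\theta(dl\mid z)$, $\theta\in\Theta\subset\mathbb R^d$, for the completed record.

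**Step MI-1.** Independently for $j=1,\ldots,m$ given $\mathbf Z$, draw $\theta^{(j)}$ from the posterior. Then draw $L_i^{(j)}\sim q_{\theta^{(j)}}(\cdot\mid Z_i)$ independently over $i$.

**Step MI-2.** Compute $\hat\tau^{(j)}=\hat\tau_n(\mathbf L^{(j)})$ and $\hat\tau_{\rm MI}=m^{-1}\sum_j\hat\tau^{(j)}$.

**Assumption 2** (Imputation model). The family $P(dz)q_\theta(dl\mid z)$ is dominated and is differentiable in quadratic mean at an interior point $\theta_0$, with score $\dot\ell(z,l)$.

**Assumption 3** (Parameter draws). An estimator $\hat\theta=\hat\theta_n(\mathbf Z)$ satisfies

$$
n^{1/2}(\hat\theta-\theta_0)=U_n+o_P(1),\qquad U_n=n^{-1/2}\sum_i\varphi(Z_i),
$$

where $E\varphi=0$ and $E|\varphi|^2<\infty$. The conditional law of $n^{1/2}(\theta^{(1)}-\hat\theta)$ given $\mathbf Z$ converges in total variation, in probability, to $\mathcal N(0,\Omega)$ with $\Omega$ positive definite.

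Assumption 3 is the conclusion of the Bernstein–von Mises theorem. See van der Vaart (1998, Chapter 10) for correct models and Kleijn and van der Vaart (2012) for misspecified ones. We do not require $\Omega=\operatorname{var}(\varphi)$.

Let $\mathbb P_0$ be the law under which the pairs $(Z_i,L_i)$ are i.i.d. from $P(dz)q_{\theta_0}(dl\mid z)$. From now on, **$Q$ is the law of $L_i$ under $\mathbb P_0$**. If the imputation model is correct, $Q$ is the true complete-data law and $\tau$ is the true parameter. Otherwise $\tau$ is the limit of the estimator under $Q$, and inference refers to that limit, as in Robins and Wang (2000).

### 3.2 Issues with the existing wild bootstrap

The bootstrap of Guan and Yang, as stated in arXiv:1911.04663, gives each pair $(i,j)$ its own independent multiplier. However, all units in imputation $j$ share the draw $\theta^{(j)}$.

To see the effect, let $Y\sim\mathcal N(\theta,1)$ be observed completely at random with probability $\pi\in(0,1)$. Use a flat prior and the estimator $\hat\tau_n=\bar Y$. If $n_{\rm mis}$ values are missing, then

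$$
\hat\tau^{(j)}=\bar Y_{\rm obs}+\frac{n_{\rm mis}}n(\theta^{(j)}-\bar Y_{\rm obs})+\frac1n\sum_{i\ {\rm missing}}(Y_i^{(j)}-\theta^{(j)}).
$$

Hence $n^{1/2}(\hat\tau_{\rm MI}-\theta)$ has asymptotic variance

$$
\frac1\pi+\frac{(1-\pi)^2}{m\pi}+\frac{1-\pi}m. \tag{3.1}
$$

With response indicators $R_i$, the terms of their array are asymptotically

$$
\frac{R_i(Y_i-\bar Y_{\rm obs})}{\pi n^{1/2}}\qquad\text{and}\qquad \frac{(1-R_i)(Y_i^{(j)}-\bar Y_{\rm obs})}{mn^{1/2}}.
$$

Their squares sum to $1/\pi+(1-\pi)/m+o_P(1)$, so the middle term of (3.1) is lost. For $\pi=1/2$ and $m=2$, the bootstrap variance tends to $9/4$ instead of $5/2$.

Nonlinear estimators raise a second issue. The terms (2.3) are uncorrelated within one i.i.d. data set, but this does not make them uncorrelated across imputations. Two complete cases that are close in one completed data set are close in all of them. The procedure below avoids estimating these cross-products.

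## 4. A Martingale Analysis of the MI Estimators

### 4.1 Martingale representation and flatness

Let $T=T_n$ be stable, let $\mathcal F_k=\sigma(L_1,\ldots,L_k)$, and let $S_k=E(T\mid\mathcal F_k)$. Define the conditional gradient and Hessian by

$$
\begin{aligned}
a_k(x)&=n^{1/2}E(D_nT\mid\mathcal F_k,L_n=x), && k\le n-1,\\
H_k(x,y)&=nE(D_{n-1}D_nT\mid\mathcal F_k,L_{n-1}=x,L_n=y), && k\le n-2.
\end{aligned}
$$

By symmetry, any distinct indices exceeding $k$ may replace $n-1$ and $n$. Thus

$$
S_{k+1}-S_k=n^{-1/2}a_k(L_{k+1}),\qquad a_{k+1}-a_k=n^{-1/2}H_k(L_{k+1},\cdot). \tag{4.1}
$$

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$. The kernel $H_k$ defines a random self-adjoint Hilbert–Schmidt operator that annihilates constants. For centered $g$,

$$
\langle g,H_kg\rangle=nE\{Tg(L_{n-1})g(L_n)\mid\mathcal F_k\}. \tag{4.2}
$$

**Definition 2.** A stable sequence is *flat* if $E\|H_{\lfloor n/2\rfloor}\|_{\rm op}\to0$.

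The Hilbert–Schmidt norm need not vanish. This is what allows a nonlinear part of non-negligible variance.

**Proposition 1.** *A stable sequence with $nE|D_1D_2T_n|\to0$ is flat.*

Flatness makes the predictable variation of the martingale $S_k$ asymptotically deterministic. It is also preserved by linear combinations and by conditioning on the observed records. These facts lead to the following quantities, all computed under $\mathbb P_0$:

$$
\bar T_n=E_0(T_n\mid\mathbf Z),\qquad \Delta_n=n^{-1/2}\sum_i\dot\ell(Z_i,L_i),\qquad \Gamma_n=E_0(T_n\Delta_n^{\rm T}),
$$

$$
v_{0,n}=E_0(T_n-\bar T_n)^2,\qquad \Sigma_n=\operatorname{var}_0\{(T_n,U_n^{\rm T})^{\rm T}\}.
$$

Define $\zeta_j$ by

$$
n^{1/2}(\hat\tau^{(j)}-\tau)=(\bar T_n+\Gamma_nU_n)+\zeta_j. \tag{4.3}
$$

The first term is shared by all imputations. We show that it and the $\zeta_j$ are asymptotically independent normal variables, with respective variances

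$$
v_{1,n}=(1,\Gamma_n)\Sigma_n(1,\Gamma_n)^{\rm T}-v_{0,n},\qquad v_{2,n}=v_{0,n}+\Gamma_n\Omega\Gamma_n^{\rm T}. \tag{4.4}
$$

### 4.2 Bootstrap for the MI estimator

Assumption 1 gives no moments for $\hat\tau_n$, so we use the quantile-based covariance of Gnanadesikan and Kettenring (1972). For a list of numbers, let $\operatorname{sc}$ be the square of its interquartile range divided by $\{2\Phi^{-1}(3/4)\}^2$, where $\Phi$ is the standard normal distribution function. For a list of vectors $x$, the *quartile covariance* has entries $\{\operatorname{sc}(x_r+x_s)-\operatorname{sc}(x_r-x_s)\}/4$.

**Step 1.** Treat $(Z_i,L_i^{(1)})_{i\le n}$ as an i.i.d. sample and compute an estimator $\hat\Sigma$ of $\Sigma_n$.

**Step 2.** Generate $B$ auxiliary imputations as in Step MI-1. Let $\hat C$ be $n$ times the quartile covariance of the resulting pairs $(\hat\tau^{(j)},\theta^{(j)})$, partitioned accordingly. Put

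$$
\hat\Gamma=\hat C_{12}\hat C_{22}^{-1},\qquad \hat v_2=\hat C_{11},\qquad
\hat v_1=\max\{0,\ (1,\hat\Gamma)\hat\Sigma(1,\hat\Gamma)^{\rm T}-\hat C_{11}+\hat\Gamma\hat C_{21}\}.
$$

Use a generalized inverse if necessary.

**Step 3.** Draw independent standard normal multipliers $u_0,\ldots,u_m$. Form

$$
T^{*(j)}=\hat v_1^{1/2}u_0+\hat v_2^{1/2}u_j,\qquad T^*=m^{-1}\sum_{j=1}^mT^{*(j)}.
$$

**Remark 1.** The resulting interval is the Wald interval with variance $(\hat v_1+\hat v_2/m)/n$. The auxiliary imputations reuse the same posterior and do not enter $\hat\tau_{\rm MI}$. Subtracting an imputation variance from a complete-data variance is a familiar device for linear estimators; see, for example, Yang and Kim (2016).

**Remark 2.** When estimated terms $\hat\psi_i$ and $\hat\varphi_i$ are available, Step 1 can use

$$
\hat\Sigma=n^{-1}\sum_i(\hat\psi_i,\hat\varphi_i^{\rm T})^{\rm T}(\hat\psi_i,\hat\varphi_i^{\rm T}). \tag{4.5}
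$$

This is the wild bootstrap covariance within one completed data set. For this choice we require

$$
n^{-1}\sum_i\{(\hat\psi_i-\psi_i)^2+|\hat\varphi_i-\varphi(Z_i)|^2\}\to0\quad\text{in }\mathbb P_0\text{-probability}. \tag{4.6}
$$

**Assumption 4** (Complete-data covariance). When computed from a sample drawn under $\mathbb P_0$, the estimator $\hat\Sigma$ satisfies $\hat\Sigma-\Sigma_n\to0$ in probability.

Assumptions 1 and 4 and flatness each concern a single i.i.d. sample. None refers to dependence between imputations. Write $d_{\rm BL}$ for the bounded Lipschitz distance, $\mathbb P^*$ and $\mathcal L^*$ for probability and law over the multipliers, and

$$
\mathbf t_{n,m}=n^{1/2}(\hat\tau^{(1)}-\tau,\ldots,\hat\tau^{(m)}-\tau)^{\rm T}.
$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $T_n$ is flat. Fix $m\ge1$.*

*(a) We have*

$$
d_{\rm BL}\{\mathcal L(\mathbf t_{n,m}),\ \mathcal N(0,v_{1,n}1_m1_m^{\rm T}+v_{2,n}I_m)\}\to0.
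$$

*(b) Suppose also that Assumption 4 holds and $B\to\infty$ at any rate. Then $\hat v_r-v_{r,n}\to0$ for $r=1,2$, and*

$$
d_{\rm BL}\{\mathcal L^*(T^{*(1)},\ldots,T^{*(m)}),\ \mathcal L(\mathbf t_{n,m})\}\to0,
$$

*all in probability. If $\liminf_n(v_{1,n}+v_{2,n}/m)>0$, then*

$$
\sup_r\left|\mathbb P^*(T^*\le r)-\mathbb P\{n^{1/2}(\hat\tau_{\rm MI}-\tau)\le r\}\right|\to0\quad\text{in probability}. \tag{4.7}
$$

The following corollaries verify the complete-data conditions in the two examples.

**Corollary 1.** *Under Assumptions 2 and 3, suppose that (2.1) holds under $Q$ and that (4.6) holds. Then $T_n$ is flat and (4.5) satisfies Assumption 4, so Theorem 1 applies.*

**Corollary 2.** *Under Assumptions 2 and 3, suppose that under $Q$:*

1. *$X$ has a Lebesgue density, and $c\le\mathbb P(A=1\mid X)\le1-c$ for some $c>0$;*
2. *$E\{\mu_1(X)-\mu_0(X)\}^2<\infty$, and $E(\epsilon^4\mid A,X)$ is bounded;*
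3. *the matching estimator, bias-corrected if necessary, satisfies (2.2) with the terms (2.3).*

*Then its leading term is flat, for every fixed $M$ and $p$. Under (4.6), the estimator (4.5) satisfies Assumption 4. Thus Theorem 1 applies, whichever components of $(A,X,Y)$ are imputed.*

### 4.3 Sharpness of the condition

Call a sequence of random vectors *asymptotically normal* if it is tight and every subsequential limit is normal, possibly degenerate. In the *unit nonresponse problem with rate $\pi$*, each $L_i\sim Q$ is fully observed with probability $\pi$, independently of everything else. Otherwise it is imputed from $Q$ itself.

**Theorem 2.** *Under Assumption 1, the following are equivalent.*

*(i) $T_n$ is flat.*

*(ii) For every missing-data problem that satisfies Assumptions 2 and 3 and has completed-data law $Q$, the vector $\mathbf t_{n,m}$ is asymptotically normal for every $m$.*

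*(iii) For some $\pi\in(0,1)$, the vector $\mathbf t_{n,m}$ is asymptotically normal for every $m$ in the unit nonresponse problem with rate $\pi$.*

Among stable estimators, therefore, no normal approximation to these joint laws can cover a larger class than Theorem 1. The next result shows that non-normal approximations cannot cover all stable estimators either.

Let $L=(X,V,W)$ have independent components $X\sim\mathcal N(\theta,1)$ and $V,W\sim\mathcal N(0,1)$. Let $X$ be missing completely at random with probability $1/2$, and impute it from the correct model with a flat prior. Estimate $\tau=\theta$ by

$$
\hat\tau_n=\bar X+\bar V\cos\omega_n+\bar W\sin\omega_n,\qquad \omega_n=\sin(n^{1/2}\bar X). \tag{4.8}
$$

**Theorem 3.** *For every $\theta$, the estimator (4.8) satisfies (2.2) with no remainder and with terms $\psi_i(\mathbf L)$ that are i.i.d. $\mathcal N(0,2)$. The sequence $T_n=n^{1/2}(\hat\tau_n-\theta)$ is stable, and $nE|D_1D_2T_n|=O(1)$.*

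*Nevertheless, fix $m\ge2$ and let $\hat F_n$ be any distribution function computed from the observed data and auxiliary randomness. The set of $\theta$ for which*

$$
\sup_r\left|\hat F_n(r)-\mathbb P_\theta\{n^{1/2}(\hat\tau_{\rm MI}-\theta)\le r\}\right|\to0\quad\text{in }\mathbb P_\theta\text{-probability}
$$

*has Lebesgue measure zero.*

## 5. Extensions

### 5.1 Unknown influence functions

Step 1 can instead use subsampling (Politis and Romano, 1994). Draw $B$ independent ordered subsamples of size $b$, each without replacement, from $(Z_i,L_i^{(1)})_{i\le n}$. Compute $(\hat\tau_b,\hat\theta_b)$ on each, without imputing again. Let $\hat\Sigma$ be $b$ times their quartile covariance.

**Corollary 3.** *Suppose that Assumptions 1–3 hold, $T_n$ is flat and $\Sigma_n$ converges. If $b\to\infty$, $b/n\to0$ and $B\to\infty$, this $\hat\Sigma$ satisfies Assumption 4.*

The procedure then needs no score, influence function or formula for $T_n$.

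### 5.2 A growing number of imputations

**Corollary 4.** *Under the conditions of Theorem 1(b), suppose that $E\{n(\hat\tau^{(1)}-\tau)^2\mid\mathbf Z\}=O_P(1)$ and $\liminf_nv_{1,n}>0$. Then (4.7) holds for every deterministic sequence $m=m_n\ge1$.*

## 6. Conclusion

For stable estimators and regular parametric imputation, flatness characterizes joint normality after MI. Together with a complete-data covariance estimator, it gives valid inference without linearity or congeniality. Under misspecification, that inference concerns the limit of the estimator and does not remove imputation bias.

Theorem 2 concerns the joint law of the completed-data estimators. We do not know whether normality of their average alone forces flatness. We have not verified stability for matching on an estimated propensity score, and nonparametric imputation falls outside Assumptions 2 and 3. All results are asymptotic, and finite sample performance remains to be studied.

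## Supplementary material

Throughout, $C$ denotes constants that do not depend on $n$, and UI means uniformly integrable. We use repeatedly that conditional expectations of a UI family form a UI family. The lemmas also hold along subsequences of $n$.

### S1. Stable and flat sequences

**Lemma S1.** *Let $T_n$ be stable and $t\in(0,1)$. The following statements hold, with $n$ restricted to large values.*

*(a) The variables $a_k(L_{k+1})^2$ and $\|a_k\|^2$, for $k<n$, form a UI family. So do the variables $\|H_k(L_{k+1},\cdot)\|^2$, for $k\le tn$. In particular, $E\|H_k\|_{\rm HS}^2\le C$ for $k\le tn$.*

*(b) For $\ell\le k\le tn$,*

$$
E(S_k-S_\ell)^2+E\|a_k-a_\ell\|^2+E\|H_k-H_\ell\|_{\rm HS}^2\le C(k-\ell)/n.
$$

*(c) Let $k=k_n\le tn$. Suppose that $\langle g,H_kg\rangle\to0$ in probability for every sequence of $\mathcal F_k$-measurable random functions $g$ with $|g|\le1$ and $\int g\,dQ=0$. Then $E\|H_k\|_{\rm op}\to0$.*

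*(d) $E\|H_k\|_{\rm op}$ is nondecreasing in $k$. If $E\|H_{\lfloor tn\rfloor}\|_{\rm op}\to0$ for one $t\in(0,1)$, the same holds for all $t\in(0,1)$.*

*Proof.* (a) We have $a_k(L_{k+1})=n^{1/2}E(D_{k+1}T\mid\mathcal F_{k+1})$. Jensen's inequality gives the claims about $a_k$.

Given $\mathcal F_{k+1}$, the variable $n^{-1}H_k(L_{k+1},L_j)$ is the projection of $D_{k+1}T$ on the centered functions of $L_j$, for each $j>k+1$. These spaces are orthogonal, so Bessel's inequality gives

$$
\|H_k(L_{k+1},\cdot)\|^2\le\frac n{n-k-1}E\{n(D_{k+1}T)^2\mid\mathcal F_{k+1}\}.
$$

(b) All three sequences are martingales, so it suffices to bound one increment. For $S_k$ and $a_k$, use (4.1) and (a). For $H_k$, project $D_{k+1}T$, given $\mathcal F_{k+1}$, on the functions of $(L_i,L_j)$ that are centered in each argument, where $k+1<i<j$. The projection is $n^{-1}(H_{k+1}-H_k)(L_i,L_j)$. Hence

$$
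E\|H_{k+1}-H_k\|_{\rm HS}^2\le n^2\binom{n-k-1}2^{-1}E(D_{k+1}T)^2\le C/n.
$$

(c) From a countable dense subset of the unit ball, choose an $\mathcal F_k$-measurable $f$ with $|\langle f,H_kf\rangle|\ge\|H_k\|_{\rm op}/2$. Put $f'=f1\{|f|\le K\}$ and $f''=f-f'$.

Apply the hypothesis to $(f'-\int f'dQ)/(2K)$. This gives $\langle f',H_kf'\rangle\to0$ in probability, and hence in $L^1$ by (a). Also,

$$
|\langle f,H_kf\rangle-\langle f',H_kf'\rangle|\le2\|H_kf''\|,
$$

and the Cauchy–Schwarz inequality gives

$$
E\|H_kf''\|^2\le E\big[\|H_k(L_{k+1},\cdot)\|^21\{|f(L_{k+1})|>K\}\big].
$$

The last event has probability at most $K^{-2}$. By (a), the bound tends to zero uniformly in $n$ as $K\to\infty$.

(d) Monotonicity follows from Jensen's inequality. Suppose the convergence holds at $t$. Take $t'\in(t,1)$, $k=\lfloor t'n\rfloor$ and $H=H_k$. Let $H=\sum_rH^{[r]}$ be the Hoeffding decomposition, by degree, of this Hilbert-space-valued function of $L_1,\ldots,L_k$. By symmetry and (b),

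$$
\sum_rrE\|H^{[r]}\|_{\rm HS}^2=\sum_{i\le k}E\|D_iH\|_{\rm HS}^2=kE\|H_k-H_{k-1}\|_{\rm HS}^2\le C. \tag{S.1}
$$

For $0<\rho\le t$, put

$$
N_\rho H=\sum_r\rho^rH^{[r]}=\sum_{I\subset\{1,\ldots,k\}}\rho^{|I|}(1-\rho)^{k-|I|}E(H\mid L_i,\ i\in I).
$$

The conditional expectation indexed by $I$ has the law of $H_{|I|}$. The total weight of the sets with $|I|>tn$ tends to zero, because $\rho t'<t$. Therefore $E\|N_\rho H\|_{\rm op}\to0$.

The functions $r\mapsto\rho^r$, $0<\rho\le t$, span an algebra on $\{0,1,\ldots\}$ that separates points and vanishes nowhere. By the Stone–Weierstrass theorem, it is uniformly dense in the sequences tending to zero. Given $r_0$ and $\varepsilon$, choose a finite combination with

$$
\sup_r\Big|\sum_lc_l\rho_l^r-1\{r\le r_0\}\Big|\le\varepsilon.
$$

By (a) and (S.1), $E\|H-\sum_lc_lN_{\rho_l}H\|_{\rm HS}\le C(\varepsilon+r_0^{-1/2})$. Let $n\to\infty$, and then let $\varepsilon\to0$ and $r_0\to\infty$. ∎

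*Proof of Proposition 1.* For $|g|\le1$,

$$
E|\langle g,H_kg\rangle|\le E\iint|H_k|\,dQ\,dQ\le nE|D_1D_2T|.
$$

Apply Lemma S1(c). ∎

**Lemma S2.** *If $T_n$ is flat and $ET_n^2\to v$, then $T_n$ converges in law to $\mathcal N(0,v)$.*

*Proof.* By (4.1), the martingale $S_k$ has predictable variation $n^{-1}\sum_{k<n}\|a_k\|^2$, whose mean is $ET_n^2$. Lemma S1(a) gives the Lindeberg condition. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1, with a constant limiting variance), it suffices to show that the variation minus its mean tends to zero in $L^1$.

The terms with $k>tn$ contribute at most $C(1-t)+o(1)$. It is therefore enough to prove, for every $t<1$ and every sequence $1\le k=k_n\le tn$, that

$$
E\big|\|a_k\|^2-E\|a_k\|^2\big|\to0. \tag{S.2}
$$

Put $y_k=(1+\|a_k\|^2)^{1/2}$ and $\eta=H_{k-1}(L_k,\cdot)$. Since $y_k$ is symmetric in $L_1,\ldots,L_k$, the Efron–Stein inequality gives

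$$
\operatorname{var}(y_k)\le nE(y_k-y_{k-1})^2.
$$

From (4.1) and $y_k+y_{k-1}\ge2$,

$$
n^{1/2}|y_k-y_{k-1}|\le\min\Big\{\|\eta\|,\ |\langle a_{k-1},\eta\rangle|+\frac{\|\eta\|^2}{2n^{1/2}}\Big\}.
$$

The first bound makes the square of the left side UI. The second tends to zero in probability, because Lemma S1(a) and (d) give

$$
E(\langle a_{k-1},\eta\rangle^2\mid\mathcal F_{k-1})=\|H_{k-1}a_{k-1}\|^2\le\|H_{k-1}\|_{\rm op}^2\|a_{k-1}\|^2=o_P(1).
$$

Thus $\operatorname{var}(y_k)\to0$. Since $Ey_k^2\le C$, (S.2) follows. ∎

**Lemma S3.** *Let $O_i$ be i.i.d. records, and let $Z_i=f(O_i)$ for a fixed measurable map $f$.*

*(a) A flat sequence in the $Z_i$ is flat as a sequence in the $O_i$.*

*(b) If $T_n$ is flat in the $O_i$, then $E(T_n\mid Z_1,\ldots,Z_n)$ is flat.*

*(c) Flat sequences form a vector space. It contains $n^{-1/2}\sum_ig(O_i)$ for every centered, square-integrable $g$.*

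*Consequently, finitely many flat sequences with a convergent covariance matrix converge jointly to the centered normal law with the limiting covariance.*

*Proof.* For (a), first differences are unchanged. The Hessian becomes $JH_kJ^*$, where $Jg=g\circ f$ is an isometry.

For (b), $D_1$ commutes with conditioning on $(Z_1,\ldots,Z_n)$, which gives stability. By (4.2), the new Hessian has operator norm at most $E(\|H_k\|_{\rm op}\mid Z_1,\ldots,Z_k)$.

For (c), use the triangle inequality and note that a sum has zero Hessian. The final claim follows from Lemma S2 and the Cramér–Wold device. ∎

The next observation goes back to Hoeffding (1952).

**Lemma S4.** *Let $\xi_n,\xi_n'$ be conditionally i.i.d. given $\mathcal G_n$. Suppose they converge jointly in law to independent copies of $\xi$. Then $E\{f(\xi_n)\mid\mathcal G_n\}\to Ef(\xi)$ in $L^2$ for every bounded continuous $f$.*

*Proof.* For real $f$, the first two moments of the conditional expectation are $Ef(\xi_n)$ and $E\{f(\xi_n)f(\xi_n')\}$. They tend to $Ef(\xi)$ and its square. ∎

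### S2. Proof of Theorem 1

Assumption 2 implies that $\dot\ell$ is centered and square integrable (van der Vaart, 1998, Theorem 7.2). The assumption still holds when $P$ is conditioned on any event of positive probability. Hence $E_0(\dot\ell\mid Z)=0$.

All covariances among $T_n,\bar T_n,U_n,\Delta_n$ under $\mathbb P_0$ are bounded. It suffices to prove the theorem along a subsequence on which they converge. We drop the index $n$ to denote the limits of $\Gamma_n$, $\Sigma_n$ and $v_{r,n}$.

*Imputation at $\theta_0$.* Complete each $Z_i$ twice, independently, from $q_{\theta_0}$. The triples $(Z_i,L_i,L_i')$ are i.i.d. By Lemma S3, $(T_n,T_n',\bar T_n,U_n,\Delta_n,\Delta_n')$ is jointly asymptotically normal.

In particular, $\bar T_n+\Gamma_nU_n$ converges to $\mathcal N(0,v_1)$. Formula (4.4) for its variance holds because $T_n-\bar T_n$ is orthogonal to functions of $\mathbf Z$.

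The vectors $\xi_n=(T_n-\bar T_n,\Delta_n)$ and $\xi_n'=(T_n'-\bar T_n,\Delta_n')$ are conditionally i.i.d. and conditionally centered given $\mathbf Z$. They are thus uncorrelated, and their normal limits are independent. Lemma S4 gives

$$
E_0\{f(\xi_n)\mid\mathbf Z\}\to Ef(\xi)\ \text{ in }L^2,\qquad
\xi\sim\mathcal N\left(0,\begin{pmatrix}v_0&\Gamma\\ \Gamma^{\rm T}&\mathcal I\end{pmatrix}\right), \tag{S.3}
$$

for bounded continuous $f$, where $\mathcal I=E_0(\dot\ell\dot\ell^{\rm T})$.

*Imputation at a local parameter.* We next derive a conditional form of Le Cam's third lemma. Fix $h\in\mathbb R^d$, and let $\mathbb P_h$ be the law of $(\mathbf Z,\mathbf L)$ under imputation at $\theta_0+n^{-1/2}h$. By the same Theorem 7.2, its likelihood ratio with respect to $\mathbb P_0$ satisfies

$$
\Lambda_h=\exp\{h^{\rm T}\Delta_n-h^{\rm T}\mathcal Ih/2+o_{\mathbb P_0}(1)\}.
$$

The limit law has mean one. Hence $\Lambda_h$ is UI, $E_0\Lambda_h\to1$, and $\mathbb P_h$ is contiguous to $\mathbb P_0$.

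The law of $\mathbf Z$ does not depend on $h$. For $|F|\le1$, it follows that

$$
E|E_h(F\mid\mathbf Z)-E_0(F\Lambda_h\mid\mathbf Z)|\le1-E_0\Lambda_h.
$$

Take $F=\exp\{\mathrm is(T_n-\bar T_n)\}$. Replace $\Lambda_h$ by $K\wedge\exp(h^{\rm T}\Delta_n-h^{\rm T}\mathcal Ih/2)$. The resulting $L^1$ error vanishes as $n\to\infty$ and then $K\to\infty$. Apply (S.3), and use contiguity to restore the remainder in Assumption 1. This gives

$$
E_h\big(\exp[\mathrm is\{n^{1/2}(\hat\tau_n-\tau)-\bar T_n\}]\mid\mathbf Z\big)\to\exp(\mathrm is\Gamma h-s^2v_0/2)\quad\text{in }L^1. \tag{S.4}
$$

*Imputation from the posterior.* Let $\Pi_n$ be the conditional law of $h_j=n^{1/2}(\theta^{(j)}-\theta_0)$ given $\mathbf Z$. For uniformly bounded measurable functions $r_n$,

$$
E|r_n(h,\mathbf Z)|\to0\ \text{ for every }h\quad\Longrightarrow\quad E\int|r_n(h,\mathbf Z)|\,\Pi_n(dh)\to0. \tag{S.5}
$$

Indeed, Assumption 3 lets us replace $\Pi_n$ by $\mathcal N(U_n,\Omega)$. This law has a uniformly bounded density, so dominated convergence handles $|h|\le K$. Tightness of $U_n$ handles $|h|>K$.

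Apply (S.5) to the error in (S.4). With $\zeta_j$ as in (4.3), we obtain

$$
\begin{aligned}
E[\exp\{\mathrm is\zeta_j+\mathrm iw^{\rm T}(h_j-U_n)\}\mid\mathbf Z]
&=e^{-s^2v_0/2}\int e^{\mathrm i(s\Gamma+w^{\rm T})(h-U_n)}\,\Pi_n(dh)+o_P(1)\\
&=\exp\{-s^2v_0/2-(s\Gamma+w^{\rm T})\Omega(s\Gamma+w^{\rm T})^{\rm T}/2\}+o_P(1).
\end{aligned}
$$

Thus the conditional law of $(\zeta_j,h_j-U_n)$ converges weakly, in probability, to

$$
\mathcal N(0,\mathcal C),\qquad \mathcal C=\begin{pmatrix}v_2&\Gamma\Omega\\ \Omega\Gamma^{\rm T}&\Omega\end{pmatrix}. \tag{S.6}
$$

The $\zeta_j$ are conditionally i.i.d., and $\bar T_n+\Gamma_nU_n$ is a function of $\mathbf Z$. Multiplying conditional characteristic functions proves part (a).

*The bootstrap.* By (S.6) and the conditional Chebyshev inequality, the empirical law of the $B$ auxiliary vectors $(\zeta_j,h_j-U_n)$ converges weakly, in probability, to $\mathcal N(0,\mathcal C)$. The quartiles of each linear combination therefore converge, including when its limit is a point mass. The quartile covariance ignores a common shift, so $\hat C\to\mathcal C$ in probability. Hence, in probability,

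$$
\hat\Gamma\to\Gamma,\qquad \hat v_2\to v_2,\qquad \hat C_{11}-\hat\Gamma\hat C_{21}\to v_0.
$$

Assumption 4 and contiguity give $\mathbb P_h(|\hat\Sigma-\Sigma|>\varepsilon)\to0$ for every $h$. Apply (S.5) to the corresponding conditional probabilities. This shows that $\hat\Sigma$ remains consistent when computed from $(\mathbf Z,\mathbf L^{(1)})$. Thus $\hat v_1\to v_1$ in probability.

The bootstrap vector is exactly normal with covariance $\hat v_11_m1_m^{\rm T}+\hat v_2I_m$, so part (a) gives the joint approximation. Pólya's theorem gives (4.7). ∎

### S3. Proof of Theorem 2

Theorem 1(a) shows that (i) implies (ii). The unit nonresponse problem satisfies Assumptions 2 and 3 with a dummy parameter on which $q_\theta$ does not depend. So (ii) implies (iii).

Assume (iii), and suppose that $T=T_n$ is not flat. By Lemma S1(d), we may pass to a subsequence on which

$$
E\|H_{\lfloor\pi n/2\rfloor}\|_{\rm op}\ge\varepsilon>0. \tag{S.7}
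$$

The argument shows that a nonvanishing Hessian would make a certain conditional variance negative.

*Conditional normality.* Each completed data set is an i.i.d. sample from $Q$, so we may replace the normalized estimators by their leading terms. By symmetry, put the respondents first. Their number differs from $k=\lfloor\pi n\rfloor$ by $O(n^{1/2})$ in mean. Resampling $r$ coordinates changes $T$ by at most $2rE(D_1T)^2\le Cr/n$ in mean square. Hence (iii) also holds for

$$
T^{(j)}=T(L_1,\ldots,L_k,L_{k+1}^{(j)},\ldots,L_n^{(j)}),
$$

where all the displayed records are independent with law $Q$.

Pass to a further subsequence on which $(S_k,T^{(1)},T^{(2)},\ldots)$ converges in law in $\mathbb R^\infty$. The bound

$$
E\Big\{m^{-1}\sum_{j\le m}(T^{(j)}-S_k)\Big\}^2\le C/m
$$

passes to the limit by Fatou's lemma. So the limit of $S_k$ is an $L^2$ limit of averages of the limiting $T^{(j)}$, and the whole limiting sequence is Gaussian.

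The limits of $T^{(j)}-S_k$ are exchangeable. The same bound forces them to be centered and uncorrelated. They are therefore i.i.d. $\mathcal N(0,v)$ for some $v\ge0$. With $\gamma(s)=e^{-vs^2/2}$, Lemma S4 gives

$$
R_s:=E(e^{\mathrm isT}\mid\mathcal F_k)-\gamma(s)e^{\mathrm isS_k}\to0\quad\text{in }L^2.
$$

*Differentiating this identity.* By a diagonal argument, choose integers $b\to\infty$ with $b/n\to0$ so slowly that $(n/b)^2E|R_s|^2\to0$ for every rational $s$. Put $\ell=k-b$.

Take any sequence of $\mathcal F_\ell$-measurable functions $g$ with $|g|\le1$ and $\int g\,dQ=0$. Write

$$
g_i=g(L_i),\qquad \alpha=\langle a_\ell,g\rangle,\qquad \lambda=\langle g,H_\ell g\rangle,\qquad \sigma^2=\|g\|^2.
$$

For rational $s$, we claim that, with errors tending to zero in $L^1$,

$$
\begin{aligned}
E(e^{\mathrm isT}\mid\mathcal F_\ell)&=\gamma(s)e^{\mathrm isS_\ell}+o(1),\\
n^{1/2}E(e^{\mathrm isT}g_k\mid\mathcal F_\ell)&=\mathrm is\alpha\,\gamma(s)e^{\mathrm isS_\ell}+o(1),\\
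nE(e^{\mathrm isT}g_{k-1}g_k\mid\mathcal F_\ell)&=(\mathrm is\lambda-s^2\alpha^2)\gamma(s)e^{\mathrm isS_\ell}+o(1).
\end{aligned} \tag{S.8}
$$

On each left side we may replace $e^{\mathrm isT}$ by $\gamma(s)e^{\mathrm isS_k}+R_s$. The variable $R_s$ is symmetric in $L_{\ell+1},\ldots,L_k$. Bessel's inequality therefore gives

$$
b\,|E(R_sg_k\mid\mathcal F_\ell)|^2+\binom b2|E(R_sg_{k-1}g_k\mid\mathcal F_\ell)|^2\le E(|R_s|^2\mid\mathcal F_\ell).
$$

By the choice of $b$, the contributions of $R_s$ vanish.

Next, (4.1) gives

$$
\delta:=S_k-S_{k-2}=n^{-1/2}\{a_{k-2}(L_{k-1})+a_{k-2}(L_k)\}+n^{-1}H_{k-2}(L_{k-1},L_k).
$$

By Lemma S1(a), $n\delta^2$ is UI, and it differs from $\{a_{k-2}(L_{k-1})+a_{k-2}(L_k)\}^2$ by $o(1)$ in $L^1$. Uniform integrability also gives

$$
nE|e^{\mathrm is\delta}-1-\mathrm is\delta+s^2\delta^2/2|\le nE\min(|s\delta|^3,s^2\delta^2)\to0.
$$

Multiply the expansion by $g_k$ or by $g_{k-1}g_k$, and integrate out the two records. Since $g$ is centered, we obtain in $L^1$

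$$
\begin{aligned}
n^{1/2}E(e^{\mathrm isS_k}g_k\mid\mathcal F_{k-2})&=e^{\mathrm isS_{k-2}}\,\mathrm is\langle a_{k-2},g\rangle+o(1),\\
nE(e^{\mathrm isS_k}g_{k-1}g_k\mid\mathcal F_{k-2})&=e^{\mathrm isS_{k-2}}\{\mathrm is\langle g,H_{k-2}g\rangle-s^2\langle a_{k-2},g\rangle^2\}+o(1).
\end{aligned}
$$

Because $b/n\to0$, Lemma S1(a) and (b) allow $k-2$ to be replaced by $\ell$ on the right sides. They also give $S_k-S_\ell\to0$ in $L^2$. Conditioning on $\mathcal F_\ell$ proves (S.8).

*Positivity.* Put $N=T-S_\ell$, $G=n^{-1/2}\sum_{i>\ell}g_i$ and $\kappa=1-\pi$. Then $EG^4\le3$ and $n^{-1}\sum_{i>\ell}g_i^2-\kappa\sigma^2\to0$ in $L^2$. By symmetry of $T$, (S.8) yields

$$
\begin{aligned}
E(e^{\mathrm isN}\mid\mathcal F_\ell)&=\gamma(s)+o(1),\\
E(Ge^{\mathrm isN}\mid\mathcal F_\ell)&=\mathrm is\kappa\alpha\,\gamma(s)+o(1),\\
E(G^2e^{\mathrm isN}\mid\mathcal F_\ell)&=(\kappa\sigma^2+\mathrm is\kappa^2\lambda-s^2\kappa^2\alpha^2)\gamma(s)+o(1).
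\end{aligned} \tag{S.9}
$$

The vector $(\alpha,\lambda,\sigma^2,N,G)$ is tight. Take any subsequential limit, use the same letters for it, and put $\chi=(\alpha,\lambda,\sigma^2)$.

Multiply (S.9) by a bounded continuous function of $(\alpha,\lambda,\sigma^2)$ and take expectations. Since $G^2$, $\alpha^2$ and $\lambda$ are UI, we may pass to the limit. The limit thus satisfies (S.9) exactly, with conditioning on $\chi$. By continuity, the identities extend from rational to all real $s$.

If $v=0$, then $N=0$. The left side of the third identity is then free of $s$, which forces $\lambda=0$.

If $v>0$, then $N\sim\mathcal N(0,v)$ given $\chi$. We have

$$
E(Ne^{\mathrm isN})=\mathrm isv\gamma(s),\qquad E\{(N^2-v)e^{\mathrm isN}\}=-s^2v^2\gamma(s).
$$

Uniqueness of Fourier transforms therefore gives

$$
E(G\mid N,\chi)=\frac{\kappa\alpha N}v,\qquad
E(G^2\mid N,\chi)=\kappa\sigma^2+\frac{\kappa^2\lambda N}v+\frac{\kappa^2\alpha^2(N^2-v)}{v^2}.
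$$

Consequently,

$$
0\le\operatorname{var}(G\mid N,\chi)=\kappa\sigma^2-\frac{\kappa^2\alpha^2}v+\frac{\kappa^2\lambda}vN.
$$

Given $\chi$, the variable $N$ has support $\mathbb R$. So again $\lambda=0$ almost surely.

Thus $\langle g,H_\ell g\rangle\to0$ in probability for every admissible sequence $g$. Lemma S1(c) gives $E\|H_\ell\|_{\rm op}\to0$. Since eventually $\ell\ge\pi n/2$, the monotonicity in Lemma S1(d) contradicts (S.7). ∎

### S4. Proof of Theorem 3

Take $\psi_i=X_i-\theta+V_i\cos\omega_n+W_i\sin\omega_n$. Given all the $X_i$, the variables $V_i\cos\omega_n+W_i\sin\omega_n$ are i.i.d. standard normal. Hence the $\psi_i$ are i.i.d. $\mathcal N(0,2)$.

The statistic $T_n$ is a smooth function of $n^{1/2}(\bar X,\bar V,\bar W)$. Its first and second derivatives are bounded by a constant times $1+n^{1/2}|\bar V|+n^{1/2}|\bar W|$. The mean value theorem gives $E(D_1T_n)^4=O(n^{-2})$ and $E|D_1D_2T_n|=O(n^{-1})$. This proves the first paragraph of the theorem.

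The event that every $X_i$ is missing has probability $2^{-n}$ and can be ignored. Off that event, the law of $\{n^{1/2}(\bar X^{(j)}-\theta)\}_{j\le m}$ does not depend on $\theta$. By the decomposition in Section 3.2, it converges to that of a centered normal vector $(G_j)$ with variances $3$ and covariances $2$. Define

$$
\rho_u=\Big|m^{-1}\sum_je^{\mathrm i\sin(u+G_j)}\Big|\ge\cos1,\qquad F_u(r)=E\Phi\{(r-\bar G)/\rho_u\}.
$$

For fixed $r$, the integrands are bounded and equicontinuous in $(G_j)$ as $u$ varies. Conditioning on the completed $X$ values therefore gives

$$
\sup_\theta\left|\mathbb P_\theta\{n^{1/2}(\hat\tau_{\rm MI}-\theta)\le r\}-F_{n^{1/2}\theta}(r)\right|\to0. \tag{S.10}
$$

The law $F_u$ depends on $u$. Indeed, $G_1+G_2$ and $G_1-G_2$ are independent, so its variance is

$$
\operatorname{var}(\bar G)+\frac1m+\Big(1-\frac1m\Big)E\,k\Big(u+\frac{G_1+G_2}2\Big),\qquad
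k(y)=E\cos\Big(2\cos y\,\sin\frac{G_1-G_2}2\Big).
$$

The periodic function $k$ is not constant, since $k(\pi/2)=1>k(0)$. Convolution with a normal density multiplies each Fourier coefficient by a nonzero number. So the variance is not constant either.

Choose $r$ such that the continuous periodic function $f(u)=F_u(r)$ is not constant. Choose $h$ with $f(\cdot+h)\ne f$. Put

$$
e_n(\theta)=E_\theta|\hat F_n(r)-f(n^{1/2}\theta)|\le1.
$$

The observed-data laws at $\theta$ and $\theta+n^{-1/2}h$ are no farther apart in total variation than the complete-data laws, whose distance is $1-2\Phi(-|h|/2)$. Le Cam's two-point bound gives

$$
e_n(\theta)+e_n(\theta+n^{-1/2}h)\ge2\Phi(-|h|/2)\,|f(n^{1/2}\theta+h)-f(n^{1/2}\theta)|. \tag{S.11}
$$

Suppose that $e_n\to0$ on a set of finite positive Lebesgue measure, and integrate (S.11) over that set. The left side tends to zero, by dominated convergence and continuity of translation in $L^1$. By periodic averaging, the right side tends to a positive multiple of $\int_0^{2\pi}|f(u+h)-f(u)|\,du>0$. This is a contradiction.

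So $\{\theta:e_n(\theta)\to0\}$ is a null set. By (S.10), it contains every $\theta$ at which $\hat F_n$ is consistent. ∎

### S5. Proofs of the corollaries

*Proof of Corollary 1.* The leading term is flat by Lemma S3(c). Assumption 4 follows from the law of large numbers, (4.6) and the Cauchy–Schwarz inequality. ∎

*Proof of Corollary 2.* Ties in distance have probability zero. We first bound $K_1$ using the cone argument of Stone (1977).

Partition $\mathbb R^p\setminus\{X_1\}$ into finitely many cones with apex $X_1$ and angular diameter below $60^\circ$. Within a cone, order the units by distance from $X_1$. Each unit is closer to all its predecessors than to $X_1$. Thus a unit preceded by $M$ members of group $A_1$ cannot use unit 1 as a match.

Given all covariates and $A_1$, the other units belong to group $A_1$ independently, each with probability at least $c$. The contribution of each cone to $K_1$ is therefore stochastically dominated by a negative binomial variable. So all moments of $K_1$ are bounded uniformly in $n$.

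Let $\mathcal J_M(l)$ be the set of matches of unit $l$. Apart from a normalized i.i.d. sum, $T_n$ equals $n^{-1/2}\Xi$, where

$$
\Xi=\sum_l\xi_l,\qquad \xi_l=M^{-1}\sum_{i\in\mathcal J_M(l)}(2A_i-1)\epsilon_i.
$$

Let $\nabla_i$ denote the change caused by deleting unit $i$ and rematching, with $\xi_i=0$ after deletion. Then

$$
D_1\Xi=D_1\nabla_1\Xi,\qquad D_1D_2\Xi=D_1D_2\nabla_1\nabla_2\Xi.
$$

The variable $M\nabla_1\Xi$ is a signed sum of at most $M+2K_1$ residuals. Their indices are determined by the covariates and treatments. The conditional Minkowski inequality gives $E(\nabla_1\Xi)^4\le CE(1+K_1)^4\le C$. This proves stability.

Next, $\nabla_i\nabla_k\xi_l=0$ unless both $i$ and $k$ belong to $\{l\}\cup\mathcal J_{M+1}(l)$. Each nonzero term has bounded conditional absolute mean. By symmetry,

$$
n(n-1)E|\nabla_1\nabla_2\Xi|\le\sum_l\sum_{i\ne k}E|\nabla_i\nabla_k\xi_l|\le Cn(M+2)^2.
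$$

Thus $nE|D_1D_2T_n|=O(n^{-1/2})$, and Proposition 1 gives flatness.

It remains to check Assumption 4. Under $\mathbb P_0$, the residual $\epsilon_i$ has mean zero given $(A_i,X_i)$ and all the other units. Hence the vectors $w_i=(\psi_i,\varphi(Z_i)^{\rm T})^{\rm T}$ are uncorrelated across $i$, and $\Sigma_n=E_0(w_1w_1^{\rm T})$.

Each entry of $w_iw_i^{\rm T}$ is a function $f(Z_i,L_i,K_i)$, and these entries are UI by the moment bounds. By truncation, it suffices to prove concentration of $n^{-1}\sum_if(Z_i,L_i,K_i)$ for bounded $f$. Deleting unit 1 alters at most $1+M+K_1$ summands. The Efron–Stein inequality thus bounds the variance of the average by $C/n$. Finally, (4.6) allows the estimated terms to be substituted. ∎

*Proof of Corollary 3.* Let $\Sigma=\lim_n\Sigma_n$. Under $\mathbb P_0$, Lemma S3 shows that $b^{1/2}(\hat\tau_b-\tau,\hat\theta_b-\theta_0)$ converges to $\mathcal N(0,\Sigma)$.

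Fix a half-space. The proportion of all ordered subsamples for which this vector lies in the half-space is a U-statistic of order $b$ with kernel in $[0,1]$. Its variance is at most $b/n$. Using $B$ random subsamples adds at most $1/B$. The empirical quartiles of each linear combination therefore converge to those of its normal limit, and $\hat\Sigma\to\Sigma$ in probability. ∎

*Proof of Corollary 4.* By passing to subsequences, we may assume that the covariances converge and that $m_n$ is constant or tends to infinity. Theorem 1 covers the first case.

In the second case, $E(\zeta_1^2\mid\mathbf Z)=O_P(1)$. Truncation and (S.6) then give $E(\zeta_1\mid\mathbf Z)=o_P(1)$. The conditional variance of $m_n^{-1}\sum_j\zeta_j$ is $O_P(1/m_n)$. By (4.3),

$$
n^{1/2}(\hat\tau_{\rm MI}-\tau)=\bar T_n+\Gamma_nU_n+o_P(1),
$$

which converges to $\mathcal N(0,v_1)$. Also $\hat v_1+\hat v_2/m_n\to v_1>0$ in probability. This proves (4.7). ∎
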